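# Undecidability in Adaptive Learning with Discounted Experience

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Heller and Sarin (2001), a myopic agent faces an i.i.d. decision problem, discounts past experience by a factor $\rho$, and gives weight $\gamma$ to possibly distorted information about unchosen actions. They describe long-run choice when $\rho=1$ and when $\gamma=0$. We show that no algorithm can do so when $\rho$ and $\gamma$ are any fixed rationals strictly between zero and one and the distortion is any fixed increasing affine function with rational coefficients. Initial experience is set at the steady state of an unchosen action.

If the distortion deflates some payoff, we construct initial scores and a sequence of problems that differ in only two payoffs. In each problem the agent either almost surely locks into the best action or never tries it, and it is undecidable which. For the remaining distortions, including the identity, it is undecidable whether the best action is chosen with positive frequency or only finitely often, whatever the initial scores. In contrast, long-run choice is computable when $\gamma=1$ and $1/\rho$ is an integer greater than one.

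# 1 Introduction

A commuter judges the routes to work by how long they have taken lately. She counts her own trips in full, gives some credit to what colleagues say about other routes, and gradually forgets both. Each morning she takes the route that looks best. If traffic is independent from day to day, her long-run behavior would seem easy to predict. She has no opponent, and the influence of any one day dies out geometrically.

Heller and Sarin (2001) model such an agent with a discount factor $\rho$, a weight $\gamma$ on indirect experience, and a function $D$ that distorts indirectly observed payoffs. They solve two edges of the square of parameters $(\rho,\gamma)$. For $\rho=1$, $\gamma>0$ and increasing affine $D$, choice frequencies converge to a solution of a finite system of equations and inequalities, for which they give an algorithm. For $\gamma=0$ and $\rho<1$, an agent with realistic initial scores converges to the maxmin action. Tractability is their stated reason for setting $\rho=1$ when indirect information is used. It is natural to ask how far into the square such results extend.

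We show that they have no algorithmic extension to any rational interior point. Fix rational $\rho,\gamma\in(0,1)$ and an increasing affine $D$ with rational coefficients. Suppose first that $D(x)<x$ for some $x$. We build decision problems in which one action has both the highest expected payoff and the highest minimal payoff. From suitable realistic initial scores, the agent settles on this action with probability one if a given Turing machine halts. Otherwise she never chooses it. Its limit frequency therefore cannot even be approximated.

The only other distortions are $D(x)=x+c$ with $c\geq0$. For these, it is undecidable whether the best action is eventually abandoned. The difficulty is thus present even when indirect payoffs are perceived correctly.

The construction exploits a feature that separates the model from the basic rule of Camerer and Ho (1999): each action has its own experience counter. A score is then a ratio of two discounted sums, and comparing scores involves multiplying such sums. Multiplication can compare the recent past with a delayed copy of itself, which is enough to check a computation. The case $\rho=1/2$ shows how abrupt the change is. Long-run choice is maxmin at $\gamma=0$ (with realistic initial scores), is governed by a finite Markov chain at $\gamma=1$, and is undecidable at every rational $\gamma$ in between.

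The maxmin result goes back to Sarin and Vahid (1999). The effects of foregone payoffs under other learning rules are studied by Denrell (2007) and Funai (2019). In games, Galla and Farmer (2013) find chaotic learning dynamics. Andrade, Frongillo and Piliouras (2022) prove that continuous-time replicator dynamics can simulate a Turing machine, so that reachability from a specially constructed initial point is undecidable. Theirs is the closest result on learning that we know of. Ours concerns a single agent in discrete time who forgets, faces i.i.d. shocks, and in one of our two results may start from any scores.

Undecidability has also been found in contracting systems, by Dube (1993) for iterated function systems and by Boker and Hefetz (2023) for discounted-sum automata. Those constructions choose several contraction rates as part of the instance. Here a single, arbitrary rational discount factor is given in advance. We borrow the encoding of computations by successive configurations (see Sipser (1997)), the use of separate checkers for separate errors (as in Boker and Hefetz), and telescoping rewards (as in Ng, Harada and Russell (1999)).

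Section 2 recalls the model. Section 3 states the undecidability results, Section 4 treats $\gamma=1$, and Section 5 concludes. Proofs are in the Appendix.

# 2 The Model

A decision problem consists of finitely many actions $a^j$, finitely many states $\omega$, payoffs $\pi^j(\omega)$, and a distribution $\mu$ over states. In period $t=0,1,\dots$ the agent chooses an action $a_t$ with the highest score $S^j_t$. The state $\omega_t$ is then drawn from $\mu$, independently of the past. Experience and scores are updated by

$$
\begin{aligned}
N^j_{t+1}&=\rho N^j_t+1, & N^j_{t+1}S^j_{t+1}&=\rho N^j_tS^j_t+\pi^j(\omega_t) &&\text{if } a^j=a_t,\\
N^j_{t+1}&=\rho N^j_t+\gamma, & N^j_{t+1}S^j_{t+1}&=\rho N^j_tS^j_t+\gamma D(\pi^j(\omega_t)) &&\text{if } a^j\neq a_t.
\end{aligned}
$$

Each score thus moves toward the *perceived payoff*, which is $\pi^j$ for the chosen action and $D(\pi^j)$ for the others.

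Except in Section 4, $\rho,\gamma\in(0,1)$ are fixed rationals and ties may be broken in any way. The distortion is $D(x)=c+dx$, with $c,d$ rational and $d>0$. Throughout, $N^j_0=\gamma/(1-\rho)$, the steady state of an unchosen action. Initial scores are *realistic* if each is at least the minimal payoff of its action.

A change of variables is useful. Put $\kappa=(1-\gamma)/\gamma$, $n^j_t=(1-\rho)N^j_t/\gamma$ and $Z^j_t=n^j_tS^j_t$. Let

$$f^j_t=(1-\rho)\sum_{i<t}\rho^i\,1\{a_{t-1-i}=a^j\}$$

be the discounted frequency of $a^j$. Then

$$
n^j_t=1+\kappa f^j_t\in[1,1/\gamma],\qquad Z^j_{t+1}=\rho Z^j_t+(1-\rho)u^j_t. \tag{1}
$$

The *increment* $u^j_t$ equals $\pi^j(\omega_t)/\gamma$ if $a^j$ is chosen and $D(\pi^j(\omega_t))$ otherwise.

A *test family* is a computable sequence of decision problems $P_1,P_2,\dots$ with rational data and the following properties.

- The actions, the states and the full-support distribution $\mu$ are the same in every $P_p$.
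- The payoff matrices agree outside two entries, and these entries converge as $p\to\infty$.
- In each problem the expected payoffs are distinct. A fixed action $a^*$ exceeds all others in expected payoff by at least a fixed $\eta>0$.

A set $K$ of positive integers is *recursively enumerable* if some Turing machine halts exactly on the inputs $p\in K$. Some such sets are undecidable.

# 3 Indirect Information with Discounting

Suppose $a^*$ has never been chosen. By (1), it overtakes $a^j$ when

$$S^*_t+\kappa S^*_tf^j_t>Z^j_t .$$

The frequency $f^j_t$ is a power series in $\rho$ whose coefficients record past choices. If $S^*_t$ is proportional to $\rho^k$, then $S^*_tf^j_t$ is the same record delayed by $k$ periods, and $k$ can be arbitrarily large. Our first lemma puts the halting problem in a form that calls for exactly one such delay.

**Lemma 1** *For every recursively enumerable $K$ there are an integer $\lambda\geq 1$ and a finite automaton reading words $(x_i,y_i,s_i)_{0\leq i<W}$ over $\{0,1\}^3$, with the following properties. All accepted words begin with the same letter. Each has exactly one index $k$ with $s_k=1$, and $k\geq1$. Extend $x$ and $y$ by zeros outside the word, and consider the equation*

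$$y_i=x_{i-k}+1\{i<\lambda p\}. \tag{2}$$

*(i) If $p\in K$, some accepted word satisfies (2) for all $i\geq0$. (ii) If $p\notin K$, every accepted word violates (2) for some $0\leq i<W$.*

The states of our decision problems will be the edges of a graph built from this automaton. Nature, drawing them at random, eventually spells out every word. We arrange for $a^*$ to reach the top when the recent states spell an accepted word satisfying (2).

**Proposition 2** *Suppose $D(x)<x$ for some $x$. For every recursively enumerable $K$ there is a test family in which $a^*$ is also the unique maxmin action, and there are realistic rational initial scores, independent of $p$, such that in $P_p$:*

*(i) If $p\in K$, the agent almost surely chooses $a^*$ in every period from some random time on, and this time has finite expectation.*

*(ii) If $p\notin K$, she never chooses $a^*$, whatever states are drawn.*

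The hypothesis covers $D(x)=dx$ for every rational $d>0$ other than one. If $\gamma$ were zero, Proposition 5 of Heller and Sarin would give convergence to $a^*$ in every one of these problems.

The main difficulty is (ii), since nature is not obliged to respect the automaton. We use two kinds of auxiliary actions. *Monitors* keep $a^*$ from the top unless the recent states, read backward, form a path in the graph. Along such a path two *workers* take turns being chosen, which writes the sequence $x$ into their experience counters. The comparisons of $a^*$ with the two workers then test (2), one from each side.

**Corollary 3** *Take $K$ undecidable in Proposition 2. No algorithm, given $p$, approximates the limit frequency of $a^*$ with error less than $1/2$, or the upper limit of the expected per-period payoff with error less than $\eta/2$. No computable function of $p$ bounds the expected time to the first choice of $a^*$ for all $p\in K$.*

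We turn to the distortions that deflate no payoff. For these, when $\rho=1$, Lemma 1 and Proposition 4 of Heller and Sarin give the best action a positive limit frequency, equal to one if there is no distortion. Any amount of discounting changes the picture.

**Proposition 4** *Suppose $D(x)=x+c$ with $c\geq0$. For every recursively enumerable $K$ there is a test family such that in $P_p$, for all initial scores:*

*(i) If $p\in K$, the lower limit of the frequency of $a^*$ is almost surely positive.*

*(ii) If $p\notin K$, almost surely $a^*$ is chosen only finitely often.*

Deflation helps in Proposition 2 because, in that construction, choosing a monitor only strengthens its objection to $a^*$. Without deflation, choosing a monitor can weaken it. We therefore use many monitors for each error, and show that one of them has gone unchosen long enough to be reliable.

# 4 A Common Experience Counter

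When $\gamma=1$, all actions have the same experience and the product $\kappa S^*_tf^j_t$ disappears. The next result shows that the assumption $\gamma<1$ cannot be dropped from Propositions 2 and 4.

**Proposition 5** *Let $\gamma=1$ and $\rho=1/b$ for an integer $b\geq2$, and break ties by a fixed ordering of the actions. In every problem with rational data and rational initial scores, choice frequencies converge almost surely. The limit takes finitely many values, and these values and their probabilities can be computed exactly.*

The reason is that the integer parts of suitably scaled score differences contain everything relevant to future choice. The same principle underlies the treatment of integer discount factors in Boker and Henzinger (2014).

# 5 Summary and Conclusions

The restrictions $\rho=1$ and $\gamma=0$ in the two results of Heller and Sarin are more than a convenience. At every rational interior pair $(\rho,\gamma)$, and for every increasing affine distortion with rational coefficients, no algorithm determines whether the best action survives. This remains so when all but two payoffs are held fixed.

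Our problems are large, depend on the learning parameters, and use exact relations among payoffs. They leave room for positive results on small problems, on generic payoffs, or on a fixed problem as $\rho\to1$. We have also not settled the case $\gamma=1$ when $1/\rho$ is not an integer.

# 6 Appendix

**Proof of Lemma 1.** Take a machine with a one-way infinite tape that halts on the unary input $p$ exactly when $p\in K$. A *row* is the symbol \# followed by finitely many tape cells, one of which also records the head and the control state. Introduce two further symbols, a tally and a filler. Consider two-track words made of the following segments.

- The first segment has on its upper track an initial row with some input $p'\geq1$, padded with blanks. Its lower track has $p'$ tallies followed by fillers.
- Each middle segment has a row on its lower track and the successor of that row, of the same length, on its upper track.
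- The last segment has a halting row on its lower track and fillers on its upper track.

A finite automaton can check these conditions, because a row and its successor differ only next to the head. Code the symbols by binary strings of a common length $\lambda$, using zeros for the filler and ones for the tally. Let $x$ be the upper track and $y$ the lower track, and let $s$ mark the first bit of the second segment. Every word starts with \# above a tally.

If $p\in K$, write out the halting computation in sufficiently long rows of equal length. This gives (i).

Conversely, suppose an accepted word satisfies (2) for $0\leq i<W$. Since $\lambda p'<k$, the equations with $i<k$ give $p'=p$. The other equations say that the lower track, after the first segment, is a prefix of the upper track. The symbol \# occurs only at the start of a row. So the successive lower rows equal the successive upper rows, except that the last lower row may be only a prefix of the last upper row. The upper rows are therefore successive configurations of the machine on input $p$, and the last contains the halting state. Hence $p\in K$. ■

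## 6.1 The construction

Choose an integer $\ell$ with $\rho^\ell\leq\gamma^2(1-\rho)/4$, and put

$$m=2\ell+3,\qquad r=\rho^m,\qquad \tau=(1-\rho)/4 .$$

Thus $r\leq\rho^\ell\leq\tau\leq1/4$.

**The graph.** Allowing nondeterminism, we may assume the following about the automaton. Its initial state $v_0$ has no incoming transition and one outgoing transition. Every state is reachable from $v_0$. There is a single final state, with no outgoing transition.

From the final state add a chain of $L+1$ transitions ending in a sink with a loop, all labelled $(0,0,0)$. The integer $L$ is fixed in Lemma 8. Replace each transition $(x,y,s)$ by a path of $m$ edges, called a *block*. Give the successive heads of these edges the labels

$$h=\underbrace{0,\dots,0}_{\ell+1},\;x,\;\underbrace{1,\dots,1}_{\ell+1}.$$

The *age* of such a vertex is the number of later vertices in its block with the same label. So every automaton state other than $v_0$ has label 1 and age 0, while $v_0$ has no label. Every cycle has length at least $m$.

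The *seal* is the first edge of the last of the $L+1$ blocks in the chain. Finally, add $J\geq 16/(3\tau(1-\rho))$ isolated edges with unlabelled ends, called *decoys*.

For an edge $e$ in the block of a transition $(x,y,s)$, let $h(e)$ be the label of its head. Let $\sigma$ equal $s$ on the first edge of the block, and let $\chi$ equal $y$ on its $(\ell+2)$th edge. Both vanish on all other edges. Let $\iota$ be the indicator of the edge leaving $v_0$, and $\beta$ the indicator of the seal and the decoys. Define

$$z=\bar h\,\sigma+(1-\rho)\chi-(1-\rho)\rho^{\ell+1}\alpha_p\,\iota,\qquad \bar h=\frac{\rho^{\ell+2}-r}{1-r},\qquad \alpha_p=\sum_{0\leq i<\lambda p}r^i .$$

Then $|z|\leq1$, and $z$ depends on $p$ at only one edge.

Given a sequence $e_0,e_1,\dots$, write $[F]=(1-\rho)\sum_i\rho^iF(e_i)$. A *complete path* is an infinite path from $v_0$ that contains the seal. It spells an accepted word, of some length $W$, followed by zeros. Its seal has index $q=(W+L)m$. Its *discrepancy* is $\Delta=[\sigma][h]-[z]$.

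**Lemma 6** *If $p\in K$, some complete path has $\Delta=0$. If $p\notin K$, every complete path has $|\Delta|\geq\frac13(1-\rho)^2\rho^{\ell+1}r^{-L}\rho^q$.*

**Proof.** We have $[\sigma]=(1-\rho)r^k$ and $[\iota]=1-\rho$, and

$$[h]=\bar h+(1-\rho)\rho^{\ell+1}\sum_i x_ir^i,\qquad [\chi]=(1-\rho)\rho^{\ell+1}\sum_i y_ir^i .$$

Hence

$$\Delta=(1-\rho)^2\rho^{\ell+1}\sum_{i\geq0}r^i\big(x_{i-k}+1\{i<\lambda p\}-y_i\big).$$

The first claim follows from Lemma 1(i). If $p\notin K$, the first nonzero coefficient has an index $i<W$. The coefficients are integers of absolute value at most 2. So the sum has absolute value at least $r^i(1-2r/(1-r))\geq r^W/3=r^{-L}\rho^q/3$. ■

**Telescoping terms.** For a function $\phi$ on vertices and an edge $e$ from $u$ to $u'$, put

$$\partial\phi(e)=\frac{\phi(u)-\rho\phi(u')}{1-\rho}.$$

Along an infinite path from $u$ we have $[\partial\phi]=\phi(u)$. We use two families of such functions.

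For each vertex $v$, let $\phi_v(u)=\rho^{\operatorname{dist}(u,v)}/(1-r)$. Distance is directed, and the value is zero if $v$ cannot be reached from $u$. Then $0\leq\phi_v\leq4/3$. Distance to $v$ falls by at most one along an edge, and cycles have length at least $m$. Therefore

$$\partial\phi_v\geq0\ \text{ on all edges},\qquad \partial\phi_v\geq\frac1{1-\rho}\ \text{ on edges leaving } v. \tag{3}$$

For $w\in\{0,1\}$, let $\psi_w(u)=\rho^{\operatorname{age}(u)}$ if $u$ has label $w$, and let $\psi_w(u)=0$ otherwise. Runs of equal labels have length at least $\ell+1$. Therefore

$$
(1-\rho)\partial\psi_w(e)\ \begin{cases}=1&\text{if only the tail of } e \text{ has label } w,\\ \in[-\rho^\ell,0]&\text{if only the head of } e\text{ has label } w,\\ =0&\text{otherwise.}\end{cases} \tag{4}
$$

**Actions and payoffs.** The actions are $a^*$, the workers $a^0$ and $a^1$, and some monitors for each vertex. The number of monitors is specified in the proofs of the propositions. Each action has a *target* function on edges:

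$$
\begin{aligned}
g_*&=\sigma,\\
g_0&=(1+\kappa)\sigma-\kappa z+M\partial\psi_0-\tau_0\beta,\\
g_1&=\sigma+\kappa z+M\partial\psi_1-\tau_1\beta,\\
g_j&=\sigma+\partial\phi_v-\phi_v(v_0)-\tau_j\beta\qquad\text{for a monitor } a^j \text{ of } v.
\end{aligned}
$$

The $\tau_j$ are rationals in $[\tau/2,\tau]$. Let $C\geq1$ be a rational bound, depending only on $\rho$ and $\gamma$, on the absolute values of the targets with the terms $M\partial\psi_w$ removed. Put

$$M=\frac{12C}{\gamma^2r},\qquad U=\frac{M}{1-\rho}+C+1,\qquad Q=\frac{2U}{\gamma}.$$

All targets are at most $U-1$ in absolute value. Choose an integer $T_0\geq m$ with $Q\rho^{T_0}\leq C/\gamma$. These constants depend only on $\rho$ and $\gamma$.

Every edge is a state. An edge $e$ that is not a decoy *designates* the worker $a^{h(e)}$. Set

$$\pi^j(e)=\begin{cases}\gamma g_j(e)&\text{if } e\text{ designates } a^j,\\ D^{-1}(g_j(e))&\text{otherwise.}\end{cases} \tag{5}$$

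Call a period *regular* if its state designates the action chosen in it. In a regular period every increment equals its target.

Under the uniform distribution on decoys, the mean of $g_*$ is zero. The mean of every other target is at most $4/(3(1-\rho)J)-\tau_j\leq-\tau/4$. These means do not depend on $p$, and we choose the $\tau_j$ to make them distinct. Since $D$ is increasing and affine, expected payoffs are ordered in the same way.

Let $\mu$ be a rational full-support distribution sufficiently close to this one. Only the two workers' payoffs at the edge leaving $v_0$ depend on $p$, and they converge. We thus obtain a test family. This remains true if finitely many states with payoffs independent of $p$ are added before $\mu$ is chosen.

## 6.2 What the monitors and workers detect

**Lemma 7** *Let $e_0,e_1,\dots$ be a sequence of edges and possibly other symbols. Suppose its longest initial segment forming a path from $v_0$ has finite length $\nu\geq0$ and does not contain the seal. Then there is a vertex $v$, depending only on $e_0,\dots,e_\nu$, with the following property. If $F$ is bounded, $F\geq\partial\phi_v-\phi_v(v_0)-\tau\beta$ on edges, and $F\geq1/(1-\rho)$ on other symbols, then $[F]\geq2\tau\rho^\nu$.*

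**Proof.** Let $u$ be the end of the segment. If $e_\nu$ is an edge, let $v$ be its tail. Otherwise let $v$ be any vertex other than $u$. In both cases $v\neq u$, so $\phi_v(u)\leq\rho/(1-\tau)\leq1-3\tau$.

Put $G=F+\phi_v(v_0)$. Since $\beta=0$ on the segment, the first $\nu$ terms contribute at least $\phi_v(v_0)-\rho^\nu\phi_v(u)$ to $[G]$. By (3), $G\geq-\tau$ everywhere and $G(e_\nu)\geq1/(1-\rho)-\tau$. Hence

$$[F]\geq\rho^\nu(1-\tau-\phi_v(u))\geq2\tau\rho^\nu. \qquad ■$$

At time $t$, the period $t-1-i$ has *depth* $i$, and the *backward history* is $\omega_{t-1},\omega_{t-2},\dots$. The agent has *followed* a complete path $(e_i)$ for $T$ periods if, for every $i<T$, the period of depth $i$ is regular and has state $e_i$.

**Lemma 8** *(i) Let a complete path have $\Delta=0$, and let $Q'>0$. For all sufficiently large $T$, if the agent has followed the path for $T$ periods and all $|Z^j_{t-T}|\leq Q'$, then $a^*$ has strictly the highest score at $t$.*

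*(ii) $L$ can be chosen, depending only on $\rho$ and $\gamma$, so that $Lm\geq T_0$ and the following holds. Suppose $p\notin K$, the agent has followed a complete path for $T\geq q-T_0$ periods, $Z^*_{t-T}\leq Q$, and $Z^0_{t-T},Z^1_{t-T}\geq-Q$. Then some worker has a strictly higher score than $a^*$ at $t$.*

**Proof.** Put $\hat n^1=1+\kappa[h]$, $\hat n^0=1+\kappa(1-[h])$, and $\hat n^j=1$ for the other actions. After $T$ periods of following the path, $|n^j_t-\hat n^j|\leq\kappa\rho^T$. Also, $Z^j_t$ differs from $[g_j]+\rho^TZ^j_{t-T}$ by at most $U\rho^T$. Telescoping gives, for $a^j\neq a^*$,

$$[g_j]-\hat n^j[\sigma]=-\tau_j(1-\rho)\rho^q+\begin{cases}\kappa\Delta&\text{for } a^0,\\ -\kappa\Delta&\text{for } a^1,\\ 0&\text{for monitors.}\end{cases} \tag{6}$$

For (i), the scores converge uniformly to $[g_j]/\hat n^j$ as $T\to\infty$. The limit for $a^*$ is $[\sigma]$, and by (6) all other limits are strictly lower.

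For (ii), note that $[\sigma]\in[0,1]$, so $S^*_t\leq[\sigma]+(Q+U)\rho^T$. If $S^w_t\leq S^*_t$, then

$$[g_w]-(Q+U)\rho^T\leq Z^w_t\leq\hat n^w[\sigma]+\kappa\rho^T+(Q+U)\rho^T/\gamma .$$

If this holds for both workers, (6) yields

$$\kappa|\Delta|\leq\rho^q+\big(\kappa+2(Q+U)/\gamma\big)\rho^{q-T_0}.$$

For large $L$ this contradicts Lemma 6. ■

## 6.3 Proofs of the main results

Scores are weighted averages, so choice is unaffected by a change in the origin and unit of payoffs, provided $D$ and the initial scores are converted too. Measuring payoffs from $x_0$ in units of $\varepsilon>0$ turns $D$ into $x\mapsto dx+(D(x_0)-x_0)/\varepsilon$. In Proposition 2 we may therefore take $D(x)=dx-B$, with the rational $B$ as large as we wish. In Proposition 4 we may take $0\leq c\leq1/2$.

**Proof of Proposition 2.** Give each vertex a *first* and a *second* monitor. Add three states with the following payoffs, where the $b_j$ are distinct rationals in $(-U,-U+1)$.

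| | $a^*$ | $a^1$ | $a^0$ | first monitors | second monitors |
|---|---|---|---|---|---|
| $o_1$ | $U$ | $D^{-1}(1)$ | $b_0$ | $b_j$ | $D^{-1}(0)$ |
| $o_2$ | $U$ | $D^{-1}(1)$ | $b_0$ | $D^{-1}(0)$ | $b_j$ |
| $o_3$ | $U$ | $\gamma M$ | $D^{-1}(0)$ | $D^{-1}(0)$ | $D^{-1}(0)$ |

The initial score is $U$ for $a^*$ and $B$ for every other action.

Every payoff either lies in $(-U,U]$ or equals $D^{-1}(u)=(u+B)/d$ for some $|u|<U$. So for large $B$:

- **(a)** All payoffs exceed $-U$, all payoffs of $a^*$ are at least $U$, and all distorted payoffs are below $U$.
- **(b)** Every payoff $x$ satisfies $x/\gamma-D(x)\geq\kappa U$.
- **(c)** The chosen action always has a score of at least $-U$, and hence $Z\geq-U/\gamma$.

Fact (c) follows from (a) by induction, because the chosen action's next score averages the highest score with a true payoff.

The minimal payoff is $U$ for $a^*$, lies in $[-U+1,U)$ for $a^1$, and is $b_j$ for each other action. Thus the minima are distinct, $a^*$ is the maxmin action, and the initial scores are realistic. Until $a^*$ is chosen, $n^*=1$ and $S^*\leq U$.

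*Step 1: once chosen, $a^*$ is chosen forever.* At its first choice all other scores are at most $U$. By (a), they stay so while those actions are unchosen. The weight on the current perceived payoff is at least $1-\rho$ for a chosen action and at most $1-\rho$ for an unchosen one. So if $a^*$ is chosen at $t$ and $S^j_t\leq U$, then (a) gives

$$S^j_{t+1}<\rho S^j_t+(1-\rho)U\leq S^*_{t+1}.$$

*Step 2: proof of (i).* We exhibit a finite string of states that leads to $a^*$ after any history. Suppose $a^*$ is not chosen during the string. Scores are uniformly bounded, and in each period each score moves at least a fraction $\gamma(1-\rho)$ of the way to its perceived payoff. The lengths of the runs below can therefore be fixed independently of the history.

Begin with a long run of $o_1$. The perceived payoffs of $a^1$ are at least 1, and those of $a^0$ and the first monitors are negative. The run ends with $S^1$ above $1/2$ and the scores of those other actions below $1/2$.

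Continue with a long run of $o_2$. These inequalities persist, because the first monitors go unchosen and have perceived payoff zero. The scores of the second monitors also fall below $1/2$.

In a long run of $o_3$, the agent now always chooses $a^1$. So $Z^1$ approaches $M$, while $Z^0$ and the monitors' values approach zero. At the end of the run, with $v$ the sink,

$$|Z^w-M\psi_w(v)|\leq C\ \text{ for workers},\qquad |Z^j|\leq C\ \text{ for monitors}. \tag{7}$$

Take a complete path with $\Delta=0$. Finish the string with $e_{T-1},\dots,e_0$, where $T$ is a large multiple of $m$, so that the head of $e_{T-1}$ is the sink. Suppose (7) holds for the head $v$ of the next edge. The designated worker has a score of at least $\gamma(Mr-C)>C$. The other worker and the monitors have scores of at most $C$. So the period is regular, and by (1), condition (7) then holds for the tail of that edge.

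By induction the agent follows the path for $T$ periods. Lemma 8(i) shows that she then chooses $a^*$. In disjoint time intervals the string occurs independently with a fixed positive probability. Together with Step 1, this proves (i).

*Step 3: a choice of $a^*$ requires a path through the seal.* Suppose $a^*$ is first chosen at $t$. Pad the backward history with infinitely many copies of a new symbol. Let $F_j$ equal $D(\pi^j)$ on states and $S^j_0$ on the new symbol. Then $S^*_t=[F_*]$. For each monitor, (b) gives

$$[F_j]+\kappa Uf^j_t\leq Z^j_t\leq(1+\kappa f^j_t)S^*_t\leq[F_*]+\kappa Uf^j_t .$$

For any vertex $v$, with monitors $a^j$ and $a^{j'}$, the function $F=(F_j+F_{j'})/2-F_*$ therefore has $[F]\leq0$.

On edges, $F\geq\partial\phi_v-\phi_v(v_0)-\tau\beta$. On $o_1,o_2,o_3$ it is at least $(B-3dU)/2$, and on the new symbol it equals $B-U$. For large $B$, Lemma 7 now shows that the backward history begins with a path $e_0,\dots,e_q$ from v$_0$ that ends in the seal. Extend it to a complete path.

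*Step 4: a bound from regular blocks.* We claim that if all $m$ periods of a block are regular, then at their start every $Z^j$ is at most a constant $C_1$ depending only on $\rho$ and $\gamma$.

Let $\zeta_j$ be the starting values, and put $R=U/r$. After $i\leq m$ periods, $|\rho^{-i}Z^j-\zeta_j|\leq R$. Suppose $\zeta_j>R$, so that $Z^j$ stays positive.

Within the block each worker $a^w$ is chosen $\ell+1$ times in a row. At the last of these choices, $f^w\geq3/4$ and $f^{1-w}\leq1/4$, so

$$n^w/n^{1-w}\geq\theta:=\frac{4+3\kappa}{4+\kappa}>1.$$

Since $a^w$ then has the highest score, $Z^w\geq\gamma Z^j>0$ and $Z^w\geq\theta Z^{1-w}$. Thus, for $w=0,1$,

$$\zeta_w+R\geq\gamma(\zeta_j-R),\qquad \zeta_w+R\geq\theta(\zeta_{1-w}-R).$$

Summing the second inequality over $w$ gives $\zeta_0+\zeta_1\leq2R(\theta+1)/(\theta-1)$. Summing the first then bounds $\zeta_j$. This proves the claim, and we may take $C_1\geq U/\gamma$.

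*Step 5: proof of (ii).* In the situation of Step 3, suppose some period of depth less than $q$ is not regular. Let $i$ be the least such depth, and let $a^j$ be the action chosen then. Its payoff is at least $(B-U)/d$. By (c),

$$Z^j_{t-i}\geq\frac{(1-\rho)(B-U)}{d\gamma}-\frac U\gamma .$$

Put $i'=m\lfloor i/m\rfloor$. All periods of depth less than $i$ are regular, so $Z^j_{t-i'}\geq rZ^j_{t-i}-U$. For large $B$ this exceeds $C_1$. If $i'>0$, a regular block starts at $t-i'$, which contradicts Step 4. If $i'=0$, then $S^j_t>U\geq S^*_t$, which is also impossible.

So all periods of depth less than $q$ are regular. Each worker is chosen in the block of depths $q-m,\dots,q-1$, and all increments in that block exceed $-U$. By (c), at time $t-(q-m)$ both workers have $Z^w\geq-U/\gamma\geq-Q$. Also $Z^*\leq U\leq Q$ at that time. If $p\notin K$, Lemma 8(ii) with $T=q-m$ contradicts the choice of $a^*$ at $t$.

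All the lower bounds imposed on $B$ depend only on $\rho$, $\gamma$ and $d$, so a single $B$ serves for every $p$. ■

**Proof of Corollary 3.** The limit frequency of $a^*$ is one if $p\in K$ and zero otherwise. In the first case the expected per-period payoff tends to that of $a^*$. In the second it is always at least $\eta$ lower. Either approximation would therefore decide $K$.

Suppose a computable $T(p)$ bounded the expected time for all $p\in K$. Then $p\in K$ exactly when some string of at most $T(p)$ states, with some resolution of ties, leads to $a^*$. This can be checked by a finite rational computation. ■

**Proof of Proposition 4.** The states are just the edges. Choose an integer $H\geq1$ with $(Q/\gamma+U)\rho^H<\tau$, and give each vertex $T_0+H+1$ monitors.

By (5), every increment is one of $g_j$, $\gamma g_j+c$ and $(g_j-c)/\gamma$. It therefore has the form $\xi g_j+c'$, with $\xi\in[\gamma,1/\gamma]$ and $|c'|\leq1/\gamma$. Moreover $\xi\geq1$ unless $a^j$ is designated. Increments are at most $U/\gamma$ in absolute value. So there is a deterministic time $t_0$, depending on the initial scores, from which all $|Z^j|\leq Q$. We consider only periods after $t_0$.

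*Step 1: paths force regular play.* Suppose the last $T_0$ states, read backward, form a path from a vertex $v\neq v_0$. Let $v$ have label $w$ and age $i$. We show that $a^w$ is chosen next.

For any action, the periods before these $T_0$ contribute at most $C/\gamma$ to $Z^j$ in absolute value. The parts of the last $T_0$ increments that do not involve $M$ contribute at most $2C/\gamma$. Since $i<m$, the total $3C/\gamma$ is less than $\gamma M\rho^i/4$.

Now apply (4) to the terms involving $M$. The edge of depth $i$ has $(1-\rho)\partial\psi_w=1$ and does not designate $a^w$. It contributes at least $M\rho^i$ to $Z^w$. The negative values of $\partial\psi_w$ occur at depths greater than $i$, and the positive values of $\partial\psi_{1-w}$ occur at depths greater than $i+\ell$. Each of these two groups contributes at most

$$\frac{M\rho^{i+\ell}}{\gamma(1-\rho)}\leq\frac{\gamma M\rho^i}{4}$$

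in absolute value. Hence $Z^w>M\rho^i/2$, while every other action has $Z^j<\gamma M\rho^i/2$. Since all $n^j\in[1,1/\gamma]$, the worker $a^w$ has strictly the highest score.

*Step 2: proof of (i).* Take a complete path with $\Delta=0$ and a large $T$. Whenever the string $e_{T+T_0},\dots,e_0$ occurs, its last $T$ periods are regular by Step 1. By Lemma 8(i), $a^*$ is chosen next. The string almost surely occurs with positive frequency.

*Step 3: proof of (ii).* Fix a decoy $e$. In this state the perceived payoff of $a^*$ is at most zero. By (3), that of a monitor of the tail of $e$ is at least $1-\tau-c\geq1/4$. So there is a $T_1$ such that $a^*$ is never chosen directly after $T_1$ consecutive occurrences of $e$.

Almost surely, some time $t_1$ is directly preceded by $T_1+H$ consecutive occurrences of $e$. Then $a^*$ is not chosen in the $H$ periods before $t_1$. We show that if $p\notin K$ it is never chosen again.

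Suppose $t\geq t_1$ is the first such choice. Let $\nu$ be the length of the longest initial segment of the backward history that forms a path from $v_0$. No such path contains a decoy, so $\nu\leq t-t_1$. Hence $a^*$ was not chosen at any depth less than $\nu+H$. By Step 1, all periods of depth less than $\nu-T_0$ are regular.

If the segment contains the seal, the agent has followed a complete path for $q-T_0$ periods. This contradicts Lemma 8(ii).

Otherwise, keep the first $\nu+H$ terms of the backward history and continue with $e$ forever. Let $v$ be the vertex that Lemma 7 gives for this sequence. Monitors were chosen in at most $T_0+H$ periods of depth less than $\nu+H$. So some monitor $a^j$ of $v$ was not chosen at any such depth.

For each of $a^j$ and $a^*$, it follows that $|Z_t-[g]|\leq(Q+U)\rho^{\nu+H}$ and $|S_t-Z_t|\leq\kappa Q\rho^{\nu+H}$. Lemma 7, applied to $F=g_j-g_*$, gives

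$$S^j_t-S^*_t\geq2\tau\rho^\nu-2(Q/\gamma+U)\rho^{\nu+H}>0.$$

This contradicts the choice of $a^*$. ■

**Proof of Proposition 5.** Here $n^j\equiv1$, so $S^j_{t+1}=S^j_t/b+(1-\rho)u^j_t$. Change the unit of payoffs so that all possible values of $(1-\rho)u^j_t$ are integers. Each score difference then moves from $X$ to $X/b+k$, where the integer $k$ is determined by the choice and the state.

We have $\lfloor X/b+k\rfloor=\lfloor\lfloor X\rfloor/b\rfloor+k$, and likewise for ceilings. The floor and ceiling of $X$ determine its sign. So the floors and ceilings of all score differences determine the choice and, together with the state, their own next values.

Scores are bounded, so these integers form a finite Markov chain with computable rational transition probabilities. Its recurrent classes, their stationary distributions and their absorption probabilities can be computed exactly. They give the limit frequencies and the probabilities of these limits. ■
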